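# STRONG CONVERGENCE AND OPTIMAL DETERMINISTIC COMPLEXITY FOR COHYPOMONOTONE INCLUSION PROBLEMS WITH ρL < 1

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a solvable inclusion $0\in(A+B)x$ in a real Hilbert space, where $A$ is $L$-Lipschitz continuous, $B$ is maximal monotone, and $A+B$ is only $\rho$-cohypomonotone. For $\rho L<1$, we give a forward-backward method with alternated inertial steps that converges strongly to the minimum-norm solution $p$. It uses one evaluation of $A$ and one resolvent per iteration, and no linesearch. A second strongly convergent method, which has inner loops, reaches residual $\varepsilon$ within $O\big(L\|p\|/((1-\rho L)\varepsilon)\big)$ evaluations, plus a start-up cost independent of $\varepsilon$. Neither method needs $L$ or $\rho$: one nonzero difference quotient of $A$ suffices to initialize them. In infinite dimensions, we prove a matching lower bound for all deterministic methods, and we show that for $\rho L=1$ no linear-span method converges on every problem.

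*2020 Mathematics Subject Classification.* 47H05, 47J22, 47J25, 65J15, 90C60.

*Key words and phrases.* Strong convergence; cohypomonotone operator; weak Minty condition; forward-backward method; oracle complexity.

## 1. Introduction

Let $\mathcal H$ be a real Hilbert space, $A\colon\mathcal H\to\mathcal H$ an $L$-Lipschitz continuous operator with $L>0$, and $B\colon\mathcal H\to2^{\mathcal H}$ a maximal monotone operator. We study the problem

$$\text{find } x^*\in\mathcal H\quad\text{such that}\quad 0\in Tx^*,\qquad T:=A+B. \tag{1.1}$$

We write $\Omega=T^{-1}(0)$ and $J_\lambda=(I+\lambda B)^{-1}$, and call $\operatorname{dist}(0,Tx)$ the *residual* of $x$. Convex minimization and split feasibility lead to (1.1) with a monotone $A$. Min-max problems that are not convex-concave lead to (1.1) with a nonmonotone $A$.

### 1.1. Some methods for monotone problems

When $A$ is monotone, Tseng's method [21] and the forward-reflected-backward method [13] converge weakly; see [17] for a recent adaptive version of the latter. Okeke and Bello [16] considered the scheme

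$$\begin{cases}y_n=J_{\lambda_n}(w_n-\lambda_nAw_n),\qquad d_n=w_n-y_n-\lambda_n(Aw_n-Ay_n),\\[2pt] x_{n+1}=(1-\theta_n-\beta_n)x_n+\theta_n(w_n-\gamma\eta_nd_n),\qquad \eta_n=\langle w_n-y_n,d_n\rangle/\|d_n\|^2,\\[2pt] \lambda_{n+1}=\min\{\lambda_n,\ \mu\|w_n-y_n\|/\|Aw_n-Ay_n\|\}.\end{cases} \tag{1.2}$$

Here $\mu\in(0,1)$, $\gamma\in(0,2)$, $\inf\theta_n>0$ and $\beta_n\to0$. The point $w_n$ equals $x_n$ for even $n$, and differs from $x_n$ by an inertial term of norm at most $n^{-2}$ for odd $n$. Their Theorem 4.2 states that, for monotone $A$ and suitable parameters, $\{x_n\}$ converges strongly to the minimum-norm solution. Neither $L$ nor a linesearch is needed, and no rate is given.

Rates are available for anchored methods. If $D$ denotes the distance from the anchor to $\Omega$, they reach residual $\varepsilon$ in $O(LD/\varepsilon)$ evaluations, which is optimal [23]. Methods that combine this rate with strong convergence, for monotone $A$ and known $L$, can be found in [4, 11].

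### 1.2. Some methods beyond monotonicity

Following [6], $T$ is called *$\rho$-cohypomonotone*, where $\rho\ge0$, if

$$\langle v-v',x-x'\rangle\ge-\rho\|v-v'\|^2\qquad\text{whenever } v\in Tx,\ v'\in Tx'. \tag{1.3}$$

The *weak Minty condition* [8] requires (1.3) only for one fixed pair $(x',v')=(p,0)$ with $p\in\Omega$.

Under (1.3), Lee and Kim [10] (for $B=0$) and Cai, Oikonomou and Zheng [5] obtained complexity $O(1/\varepsilon)$ in the range $\rho L<1/2$. The same range is treated under the weak Minty condition in [3, 18].

The work closest to ours is that of Alacaoglu, Kim and Wright [1], who reached $\rho L<1$. Their inexact Halpern iteration takes a step size $\eta\in(\rho,1/L)$ as input. Under (1.3) it needs, up to logarithmic factors, $O\big(D/(\varepsilon(\eta-\rho)(1-\eta L))\big)$ evaluations. For the best $\eta$ this is

$$\widetilde O\Big(\frac{LD}{(1-\rho L)^2\,\varepsilon}\Big). \tag{1.4}$$

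Complexity $O(\varepsilon^{-2})$ under the weak Minty condition with $\rho L<1$ is obtained in [19]. These results suggest the following question.

*How far can monotonicity be relaxed in the theorem of Okeke and Bello if the constants of the problem remain unknown, and what is the true cost of solving (1.1) in that range?*

We answer it as follows, assuming $\Omega\neq\emptyset$.

1. The conclusion of [16, Theorem 4.2] holds for a new alternated inertial method whenever (1.3) holds with $\rho L<1$ (Theorem 4.1). The weak Minty condition at a minimum-norm solution may replace (1.3) if $T$ is demiclosed at zero. The method has no linesearch, evaluates $A$ once per iteration, and allows any bounded nonnegative inertial parameters. A change of method is necessary, since (1.2) can diverge for $\rho L\geq1/2$ (Example 6.1).
2. Under (1.3) with $\rho L<1$, a second strongly convergent method has complexity $O\big(LD/((1-\rho L)\varepsilon)\big)$, plus a term independent of $\varepsilon$ (Theorem 4.4). This removes from (1.4) both the logarithms and a factor $(1-\rho L)^{-1}$.
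3. In infinite dimensions, no deterministic method improves this order (Theorem 6.4). Moreover, $\rho L<1$ cannot be relaxed to $\rho L\le1$ for linear-span methods (Example 6.2).

Both methods are initialized by one nonzero difference quotient of $A$ and use neither $L$ nor $\rho$. To our knowledge, the optimal dependence on $1-\rho L$ had not been determined before, even for known constants.

## 2. Preliminaries

For $\lambda>0$, the resolvent $J_\lambda$ is defined on all of $\mathcal H$ and is nonexpansive. Put

$$\Lambda(x,y)=\frac{\|x-y\|}{\|Ax-Ay\|}\ \ge\ \frac1L,$$

with $\Lambda(x,y)=+\infty$ if $Ax=Ay$. We say that $T$ is *demiclosed at zero* if $y_k\rightharpoonup z$, $v_k\in Ty_k$ and $v_k\to0$ imply $z\in\Omega$. This is automatic in finite dimensions. Throughout,

$$\delta:=1-\rho L.$$

**Lemma 2.1** ([22]). *Let $\Phi_n,\sigma_n\ge0$, $b_n\in[0,1]$ and $\chi_n\in\mathbb R$ satisfy*
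$$\Phi_{n+1}\le(1-b_n)\Phi_n+b_n\chi_n+\sigma_n.$$
*If $\sum b_n=\infty$, $\limsup\chi_n\le0$ and $\sum\sigma_n<\infty$, then $\Phi_n\to0$.*

The next fact is standard; we include its short proof.

**Lemma 2.2.** *If (1.3) holds with $\rho L<1$, then $\Omega$ is closed and convex, and $T$ is demiclosed at zero.*

*Proof.* Let $Z$ be the set of all $z$ such that $\langle v,y-z\rangle\ge-\rho\|v\|^2$ whenever $v\in Ty$. This set is closed and convex, and it contains $\Omega$.

Let $z\in Z$ and $\rho<\lambda<1/L$. The contraction $y\mapsto J_\lambda(z-\lambda Ay)$ has a fixed point $y$, and $v=(z-y)/\lambda$ belongs to $Ty$. Hence $-\lambda\|v\|^2\ge-\rho\|v\|^2$, so $v=0$ and $z=y\in\Omega$. Thus $Z=\Omega$.

Finally, if $y_k\rightharpoonup z$ and $Ty_k\ni v_k\to0$, passing to the limit in (1.3) gives $z\in Z$. □

The following estimate is the source of our complexity improvement. It holds even for $\lambda<\rho$, and it involves $\sqrt\delta$ rather than $\delta$.

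**Lemma 2.3.** *Suppose that (1.3) holds with $\rho L<1$. If $v\in Tx$, $v'\in Tx'$ and $\lambda>0$, then*
$$\lambda\sqrt\delta\,\|v-v'\|\le\|(x+\lambda v)-(x'+\lambda v')\|.$$

*Proof.* Put $a=x-x'$ and $b=v-v'$. Since $B$ is monotone and $A$ is $L$-Lipschitz, $\langle a,b\rangle\ge-L\|a\|^2$. Together with (1.3), this gives
$$\langle a,b\rangle\ge-\min\{L\|a\|^2,\rho\|b\|^2\}\ge-\sqrt{\rho L}\,\|a\|\|b\|.$$
Therefore $\|a+\lambda b\|^2\ge(\|a\|-\lambda\sqrt{\rho L}\,\|b\|)^2+\lambda^2\delta\|b\|^2$. □

## 3. Main result

This section contains the hypotheses and the two methods. Their convergence is proved in Section 4.

**Assumptions 3.1.**

(a) *$A$ is $L$-Lipschitz continuous, $B$ is maximal monotone, and $\Omega\ne\emptyset$.*

(b) *$T$ is demiclosed at zero. There are a point $p$ of minimal norm in $\Omega$ and a number $\rho\in[0,1/L)$ such that $\langle v,y-p\rangle\ge-\rho\|v\|^2$ whenever $v\in Ty$.*

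By Lemma 2.2, condition (b) follows from (a) and (1.3) with $\rho L<1$, and then $p=P_\Omega(0)$. In particular, the hypotheses of [16] imply (b) with $\rho=0$.

**Assumptions 3.2.** *The sequence $\{\alpha_n\}\subset[0,\infty)$ is bounded. The sequences $\{\omega_n\},\{\theta_n\},\{\beta_n\}\subset(0,1)$ satisfy*
$$\omega_n\downarrow0,\qquad\frac{\theta_n}{\omega_n}\to0,\qquad\frac{\beta_n}{\theta_n}\to0,\qquad\sum\beta_n=\infty.$$

One admissible choice is $\omega_n=1/\ln(n+3)$, $\theta_n=\omega_n^2$, $\beta_n=1/(n+2)$.

**Algorithm 3.3.**

*Initialization:* Take $x_0,y_{-1}\in\mathcal H$ and $\lambda_0=\ell_0\ge1/L$ (see Remark 3.6(a)).

*Iterative Steps:* For $n=0,1,\dots$:

*Step 1.* Put $w_n=x_n$ if $n$ is even, and $w_n=x_n+\alpha_n(x_n-x_{n-1})$ if $n$ is odd.

*Step 2.* Compute
$$y_n=J_{\lambda_n}(w_n-\lambda_nAy_{n-1}),\qquad d_n=w_n-y_n+\lambda_n(Ay_n-Ay_{n-1}).$$

*Step 3.* Put $x_{n+1}=(1-\beta_n)w_n-\theta_nd_n$.

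*Step 4.* Put $\ell_{n+1}=\min\{\ell_n,\Lambda(y_{n-1},y_n)\}$ and $\lambda_{n+1}=(1-\omega_n)\ell_{n+1}$.

The second method is built from a block of anchored forward-backward steps.

**Procedure 3.4.** Given $y,u\in\mathcal H$, $\lambda>0$ and an integer $m\ge1$, let $Ss=J_\lambda(y+\lambda u-\lambda As)$ and compute
$$s_0=y,\qquad s_j=\frac{y+jSs_{j-1}}{j+1}\quad(1\le j\le m),\qquad s_{m+1}=Ss_m.$$
Return $\mathcal R(y,u;\lambda,m)=(x,v,\hat\ell)$, where
$$x=s_{m+1},\qquad v=u+\frac{y-x}{\lambda}+Ax-As_m,\qquad\hat\ell=\min_{1\le j\le m+1}\Lambda(s_{j-1},s_j).$$

The definition of $J_\lambda$ gives $v\in Tx$. The procedure costs $m+2$ evaluations of $A$ and $m+1$ resolvents.

**Algorithm 3.5.**

*Initialization:* Put $x_0=v_0=0$, $t_0=0$, $m_0=1$, and take $\ell_0\ge1/L$.

*Iterative Steps:* For $n=0,1,\dots$:

*Step 1.* Put
$$h_n=\frac{\ell_n}{m_n+1},\quad\lambda_n=\ell_n-h_n,\quad\tau_n=\frac{t_n}{t_n+h_n},\quad c_n=\tau_n(x_n+\ell_nv_n),\quad u^0=\tau_nv_n.$$

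*Step 2.* For $i=1,2$, compute
$$(y^i,u^i,\hat\ell^{\,i})=\mathcal R\big(c_n-(\ell_n+h_n)u^{i-1},\,u^{i-1};\,\lambda_n,m_n\big).$$
Put $\hat\ell_n=\min\{\hat\ell^{\,1},\hat\ell^{\,2}\}$ and $E_n=y^2+(\ell_n+h_n)u^2-c_n$.

*Step 3.* If
$$\|E_n\|\le\tfrac13h_n\|u^2-u^0\|, \tag{3.1}$$
call the iteration *regular*. Set $(x_{n+1},v_{n+1},t_{n+1})=(y^2,u^2,t_n+h_n)$ and $(\ell_{n+1},m_{n+1})=(\ell_n,m_n)$.

*Step 4.* Otherwise, call the iteration *exceptional*. Set $(x_{n+1},v_{n+1},t_{n+1})=(x_n,v_n,t_n)$ and
$$(\ell_{n+1},m_{n+1})=\begin{cases}(\hat\ell_n,m_n)&\text{if }\hat\ell_n<\lambda_n,\\(\ell_n,m_n+1)&\text{otherwise.}\end{cases}$$

**Remark 3.6.** (a) The condition $\ell_0\ge1/L$ does not require knowing $L$, since any finite value $\ell_0=\Lambda(a,b)$ satisfies it. If $A$ is monotone, every $\ell_0>0$ is admissible, because $\rho=0$ and $L$ may be enlarged. In both algorithms, $\{\ell_n\}$ is nonincreasing and $\ell_n\ge1/L>\rho$.

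(b) Algorithm 3.3 combines the alternated inertia and shrinking term of [16] with the reuse of a past evaluation [3, 13] and a short correction step [8, 18]. The fixed safety factor $\mu$ of (1.2) is replaced by $1-\omega_n\uparrow1$, so that eventually $\lambda_n>\rho$.

(c) The outer loop of Algorithm 3.5 is an inexact Halpern iteration, as in [1, 7]. Its predictor and potential function are modelled on [5, 10], and (3.1) is a relative error test in the spirit of [20]; see also [9]. The new feature is that a proximal step with parameter $\ell_n+h_n$ is assembled from forward-backward steps with parameter $\ell_n-h_n$. Neither parameter has to lie in the narrow interval $(\rho,1/L)$.

## 4. Convergence analysis

**Theorem 4.1.** *Under Assumptions 3.1 and 3.2, the sequence $\{x_n\}$ generated by Algorithm 3.3 converges strongly to the minimum-norm solution $p$.*

*Proof.* Put $e_n=\lambda_n(Ay_n-Ay_{n-1})$ and $\Phi_n=\|w_n-p\|^2+\|e_n\|^2$. Step 2 gives
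$$d_n/\lambda_n\in Ty_n,\qquad y_n+d_n=w_n+e_n. \tag{4.1}$$
Steps 1 and 3 give
$$w_{n+1}=w_n-g_n,\qquad g_n=b_nw_n+a_nd_n,$$
where $(a_n,b_n)=(1+\alpha_{n+1})(\theta_n,\beta_n)$ for even $n$, and $(a_n,b_n)=(\theta_n,\beta_n)$ for odd $n$. Hence $a_n/\omega_n\to0$, $b_n/a_n\to0$ and $\sum b_n=\infty$.

Put $\kappa=\delta/2$. Since $\lim\lambda_n\ge1/L$, we have $1-\rho/\lambda_n\ge\kappa$ for large $n$. All estimates below are for large $n$. By (4.1) and Assumption 3.1(b),
$$\langle d_n,w_n+e_n-p\rangle\ge\kappa\|d_n\|^2. \tag{4.2}$$
In particular, $\kappa\|d_n\|\le\|w_n-p\|+\|e_n\|$. So there is a constant $C$ such that
$$\|d_n\|+\|e_n\|+\|g_n\|\le C\sqrt{1+\Phi_n}. \tag{4.3}$$

*Claim 1. There is a summable sequence $\sigma_n\ge0$ such that*
$$\|e_{n+1}\|^2\le(1-\omega_n)\|e_n\|^2+\omega_n^{-1}\|g_n\|^2+\sigma_n(1+\Phi_n). \tag{4.4}$$

By (4.1),
$$y_n=J_{\lambda_{n+1}}\Big(y_n+\frac{\lambda_{n+1}}{\lambda_n}d_n-\lambda_{n+1}Ay_n\Big).$$
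Compare this with the definition of $y_{n+1}$. Since $w_{n+1}-y_n=d_n-e_n-g_n$, nonexpansiveness gives
$$\|y_{n+1}-y_n\|\le\|e_n\|+\|g_n\|+\Big|1-\frac{\lambda_{n+1}}{\lambda_n}\Big|\,\|d_n\|.$$
Step 4 gives
$$\|e_{n+1}\|\le(1-\omega_n)\frac{\ell_{n+1}}{\ell_{n+2}}\|y_{n+1}-y_n\|.$$
The sequences $\{\ell_n\}$ and $\{1-\omega_n\}$ are monotone, bounded, and bounded away from zero. Therefore $|1-\lambda_{n+1}/\lambda_n|$ and $\ell_{n+1}/\ell_{n+2}-1$ are summable. Squaring and using (4.3), we obtain
$$\|e_{n+1}\|^2\le(1-\omega_n)^2(\|e_n\|+\|g_n\|)^2+\sigma_n(1+\Phi_n)$$
with $\sum\sigma_n<\infty$. Now apply $(a+b)^2\le a^2/(1-\omega_n)+b^2/\omega_n$.

*Claim 2. The sequence $\{\Phi_n\}$ is bounded.*

By (4.2),
$$-2\langle d_n,w_n-p\rangle\le-2\kappa\|d_n\|^2+2\|d_n\|\|e_n\|\le-\kappa\|d_n\|^2+\kappa^{-1}\|e_n\|^2.$$
Also, $2\langle w_n,w_n-p\rangle=\|w_n-p\|^2+\|w_n\|^2-\|p\|^2$. Consequently,
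$$\begin{aligned}\|w_{n+1}-p\|^2\le{}&(1-b_n)\|w_n-p\|^2+b_n(\|p\|^2-\|w_n\|^2)\\&-\kappa a_n\|d_n\|^2+\frac{a_n}{\kappa}\|e_n\|^2+\|g_n\|^2.\end{aligned}$$
Add (4.4) and use
$$(1+\omega_n^{-1})\|g_n\|^2\le4\omega_n^{-1}\big(b_n^2\|w_n\|^2+a_n^2\|d_n\|^2\big).$$
For large $n$ we have $4a_n/\omega_n\le\kappa/2$, $a_n/\kappa+b_n\le\omega_n/2$ and $4b_n\le\omega_n$. Hence
$$\Phi_{n+1}\le(1-b_n)\Phi_n+b_n\chi_n+\sigma_n(1+\Phi_n), \tag{4.5}$$
where
$$\chi_n=\|p\|^2-\Big(1-\frac{4b_n}{\omega_n}\Big)\|w_n\|^2-\frac{\kappa a_n}{2b_n}\|d_n\|^2-\frac{\omega_n}{2b_n}\|e_n\|^2\le\|p\|^2.$$
Thus $\Psi_n=1+\max\{\Phi_n,\|p\|^2\}$ satisfies $\Psi_{n+1}\le(1+\sigma_n)\Psi_n$, which proves the claim.

*Claim 3. We have $\limsup\chi_n\le0$.*

Suppose that $\chi_n\ge c>0$ along a subsequence. Since $a_n/b_n\to\infty$ and $\omega_n/b_n\to\infty$, both $d_n$ and $e_n$ tend to zero along it. By Claim 2, we may also assume $w_n\rightharpoonup z$. Then (4.1) gives $y_n\rightharpoonup z$, and demiclosedness gives $z\in\Omega$. Along this subsequence, $\liminf\|w_n\|\ge\|z\|\ge\|p\|$, which contradicts $\chi_n\ge c$.

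By Claims 2 and 3, Lemma 2.1 applies to (4.5). Hence $w_n\to p$. Finally, $x_n=w_n$ for even $n$, and $x_n=(w_n+\alpha_nw_{n-1})/(1+\alpha_n)$ for odd $n$. Therefore $x_n\to p$. □

We turn to Algorithm 3.5. The next lemma uses the known potential function for Halpern's iteration [7, 12]. It needs nonexpansiveness only at pairs of points that the procedure actually visits.

**Lemma 4.2.** *Let $(x,v,\hat\ell)=\mathcal R(y,u;\lambda,m)$. If $\hat\ell\ge\lambda$, then*
$$\|(x+\lambda v)-(y+\lambda u)\|\le\frac{2\lambda}{m}\|v-u\|.$$

*Proof.* For $0\le j\le m$, put
$$g_j=s_j-Ss_j,\qquad U_j=j(j+1)\|g_j\|^2+2(j+1)\langle g_j,s_j-y\rangle.$$
For $1\le j\le m$, the recursion gives
$$j(s_j-s_{j-1})=y-s_j-jg_{j-1},\qquad(j+1)(s_j-s_{j-1})=y-s_{j-1}-jg_{j-1}.$$
Use the first identity in the inner product with $g_j$, and the second in the inner product with $g_{j-1}$. This yields
$$\begin{aligned}U_j-U_{j-1}&=j(j+1)\big(\|g_j-g_{j-1}\|^2-2\langle g_j-g_{j-1},s_j-s_{j-1}\rangle\big)\\&=j(j+1)\big(\|Ss_j-Ss_{j-1}\|^2-\|s_j-s_{j-1}\|^2\big).\end{aligned}$$
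Since $\hat\ell\ge\lambda$, we have $\|Ss_j-Ss_{j-1}\|\le\lambda\|As_j-As_{j-1}\|\le\|s_j-s_{j-1}\|$. Hence $U_m\le U_0=0$. Substituting $s_m=x+g_m$ gives $(m+2)\|g_m\|\le2\|x-y\|$.

The vector $e=(x+\lambda v)-(y+\lambda u)$ equals $\lambda(Ax-As_m)$, so $\|e\|\le\|x-s_m\|=\|g_m\|$. Therefore
$$(m+2)\|e\|\le2\|x-y\|\le2\|e\|+2\lambda\|v-u\|.\qquad\square$$

**Lemma 4.3.** *Suppose that (1.3) holds with $\rho L<1$, and let $M=\lceil54/\sqrt\delta\,\rceil$. In Algorithm 3.5, $m_n\le M$ for all $n$, and at most $M-1+(M+1)\ln(\ell_0L)$ iterations are exceptional.*

*Proof.* We first show that an iteration with $\hat\ell_n\ge\lambda_n$ and $m_n\ge M$ is regular. Drop the index $n$, and put $\Delta_i=\|u^i-u^{i-1}\|$. Since $\lambda=mh$ and $\ell+h=\lambda+2h$, Lemma 4.2 gives
$$y^i+\lambda u^i=c-2hu^{i-1}+e^i,\qquad\|e^i\|\le2h\Delta_i\qquad(i=1,2).$$
As $u^i\in Ty^i$, Lemma 2.3 yields
$$mh\sqrt\delta\,\Delta_2\le\|-2h(u^1-u^0)+e^2-e^1\|\le4h\Delta_1+2h\Delta_2.$$
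Since $m\sqrt\delta\ge54$, it follows that $13\Delta_2\le\Delta_1$, and so $\|u^2-u^0\|\ge12\Delta_2$. On the other hand, $E=2h(u^2-u^1)+e^2$, so $\|E\|\le4h\Delta_2$. This proves (3.1).

Thus $m_n$ never exceeds $M$, and it increases at most $M-1$ times. Every other exceptional iteration multiplies $\ell_n$ by a factor smaller than $M/(M+1)\le e^{-1/(M+1)}$. Since $\ell_n\ge1/L$, there are at most $(M+1)\ln(\ell_0L)$ of these. □

**Theorem 4.4.** *Suppose that Assumption 3.1(a) and (1.3) hold with $\rho L<1$. Let $p=P_\Omega(0)$ and $D=\|p\|$. Then the sequence $\{x_n\}$ generated by Algorithm 3.5 converges strongly to $p$. Moreover, for every $\varepsilon>0$, after at most*
$$\frac{6400}{1-\rho L}\Big(\frac{2LD}{\varepsilon}+1+\ln(\ell_0L)\Big) \tag{4.6}$$
*evaluations of $A$, and no more resolvents, the current and all later iterates satisfy $v_n\in Tx_n$ and $\|v_n\|\le\varepsilon$.*

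*Proof.* Put
$$z_n=x_n+\ell_nv_n,\qquad V_n=\tfrac12t_n^2\|v_n\|^2+t_n\langle v_n,z_n\rangle.$$
If $t_n>0$, then $v_n\in Tx_n$. In that case (1.3) and $\ell_n\ge\rho$ give
$$\langle v_n,z_n-p\rangle\ge0. \tag{4.7}$$

*Claim 1. The sequence $\{V_n\}$ is nonincreasing, and at regular iterations*
$$V_{n+1}\le V_n-\frac{3t_{n+1}^2}{2h_n^2}\|E_n\|^2. \tag{4.8}$$

At an exceptional iteration, $V_{n+1}-V_n=t_n(\ell_{n+1}-\ell_n)\|v_n\|^2\le0$.

Consider a regular iteration. Drop the index $n$, and mark the index $n+1$ by a prime. With $u=v'-E/h$, we have $z'=\tau z-hu$ and $\tau=t/t'$. Hence
$$t(z'-z)=-h(z'+t'u),\qquad t'(z'-z)=-h(z+t'u).$$
If $t>0$, then $\langle v'-v,z'-z\rangle\ge(\ell-\rho)\|v'-v\|^2\ge0$. So for every $t\ge0$,
$$0\le\frac{tt'}h\langle v'-v,z'-z\rangle=t\langle v,z\rangle-t'\langle v',z'\rangle-t'^2\langle v'-\tau v,u\rangle.$$
It follows that
$$V'-V\le\tfrac12t'^2\big(\|v'-u\|^2-\|u-\tau v\|^2\big).$$
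Here $\|v'-u\|=\|E\|/h$. By (3.1), $\|v'-\tau v\|\ge3\|E\|/h$, and so $\|u-\tau v\|\ge2\|E\|/h$. This proves (4.8).

*Claim 2. The bound (4.6) holds.*

By Claim 1 and (4.7),
$$0=V_0\ge V_n\ge\tfrac12\|t_nv_n\|^2-D\|t_nv_n\|\ge-\tfrac12D^2. \tag{4.9}$$
Thus $\|v_n\|\le2D/t_n$ whenever $t_n>0$. Each regular iteration increases $t_n$ by at least $1/(L(M+1))$. Hence $\lfloor2LD(M+1)/\varepsilon\rfloor+1$ regular iterations suffice. By Lemma 4.3, they occur within the first
$$(M+1)\big(2LD/\varepsilon+1+\ln(\ell_0L)\big)$$
iterations. Each iteration evaluates $A$ at most $2(M+2)$ times, and
$$2(M+1)(M+2)\le2\cdot56\cdot57/\delta<6400/\delta.$$

*Claim 3. We have $x_n\to p$.*

For large $n$, all iterations are regular, $h_n=h$ is constant, and $t_{n+1}=t_n+h$. Hence $v_n\to0$ and $\sum(1-\tau_n)=\infty$. By (4.8) and (4.9), $\sum t_{n+1}^2\|E_n\|^2<\infty$. The Cauchy–Schwarz inequality then gives $\sum\|E_n\|<\infty$.

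From $z_{n+1}+hv_{n+1}=\tau_nz_n+E_n$ and (4.7), we get
$$\|z_{n+1}-p\|^2\le\langle\tau_n(z_n-p)-(1-\tau_n)p+E_n,\ z_{n+1}-p\rangle. \tag{4.10}$$
Thus $\|z_{n+1}-p\|\le\max\{\|z_n-p\|,D\}+\|E_n\|$, and $\{z_n\}$ is bounded. Applying Young's inequality in (4.10), we obtain, for some constant $C$,
$$\|z_{n+1}-p\|^2\le\tau_n\|z_n-p\|^2+2(1-\tau_n)\langle p,p-z_{n+1}\rangle+C\|E_n\|.$$
Since $z_n-x_n=\ell_nv_n\to0$, Lemma 2.2 shows that every weak cluster point of $\{z_n\}$ lies in $\Omega$. As $p=P_\Omega(0)$, this gives $\limsup\langle p,p-z_{n+1}\rangle\le0$. Lemma 2.1 yields $z_n\to p$, and hence $x_n\to p$. □

**Remark 4.5.** Step 4 discards finitely many trial points, which is a form of backtracking. One may instead accept $(y^2,u^2,t_n+h_n)$ there as well. Lemma 4.3 is unaffected, so $\{V_n\}$ is eventually nonincreasing. The lower estimates in (4.9) then show that $\{t_nv_n\}$ is bounded, and Claim 3 goes through. This variant therefore converges strongly with $\|v_n\|=O(1/n)$, although we do not claim the explicit bound (4.6) for it.

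## 5. Application to min-max problems

The image restoration and split feasibility models of [16] are covered by the case $\rho=0$. Our theorems also apply to problems without convexity.

Let $C$ and $Q$ be nonempty closed convex subsets of real Hilbert spaces $\mathcal H_1$ and $\mathcal H_2$. Let $f\colon\mathcal H_1\times\mathcal H_2\to\mathbb R$ have an $L$-Lipschitz gradient, and consider
$$\min_{a\in C}\max_{b\in Q}f(a,b).$$
Its stationary points are the solutions of (1.1) with $A=(\nabla_af,-\nabla_bf)$ and $B=N_{C\times Q}$, the normal cone operator. Here $J_\lambda=P_{C\times Q}$.

**Corollary 5.1.** *Suppose that a stationary point exists and that $A+B$ satisfies (1.3) with $\rho L<1$. Then Algorithm 3.3 (under Assumptions 3.2) and Algorithm 3.5 converge strongly to the stationary point of minimal norm. Within the budget (4.6), Algorithm 3.5 produces $x\in C\times Q$ such that*
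$$\langle Ax,x-x'\rangle\le\varepsilon\|x-x'\|\qquad\text{for all }x'\in C\times Q.$$

*Proof.* Apply Theorems 4.1 and 4.4. If $v-Ax\in N_{C\times Q}(x)$, then $\langle Ax,x-x'\rangle\le\langle v,x-x'\rangle$ for all $x'\in C\times Q$. □

## 6. Worst-case examples

Throughout this section, $B=0$.

**Example 6.1** (the scheme (1.2) can diverge for $\rho L\ge1/2$). Regard $\mathbb C$ as a real Hilbert space. Let $Ax=\zeta x$, where $|\zeta|=1$ and $\operatorname{Re}\zeta=-\rho$ with $\rho\in[1/2,1)$. Then $L=1$, (1.3) holds, and $\Omega=\{0\}$.

Start (1.2) with $\lambda_1=\lambda\le\mu$, so that $\lambda_n=\lambda$ for all $n$. We have $d_n=\lambda\zeta(1-\lambda\zeta)w_n$, and $\eta_n=\eta:=(1+\lambda\rho)/|1-\lambda\zeta|^2$ whenever $w_n\neq0$. Hence $w_n-\gamma\eta_nd_n=(1+c)w_n$ for a constant $c$ with
$$\operatorname{Re}c=\gamma\eta\lambda\big(\rho+\lambda(2\rho^2-1)\big)\ge\gamma\eta\lambda(1-\lambda)/2>0.$$
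Therefore
$$|x_{n+1}|\ge(1-\beta_n+\theta_n\operatorname{Re}c)|x_n|-|1+c|\,n^{-2}.$$
The factors in front of $|x_n|$ are positive and eventually exceed a constant larger than one. So $|x_n|\to\infty$ whenever $|x_1|$ is large enough.

**Example 6.2** (the endpoint $\rho L=1$). By a *linear-span method* we mean one that forms each new point as a linear combination of its starting points and earlier outputs of $A$ and of resolvents of $B$. The coefficients may be chosen adaptively. The scheme (1.2) and both of our algorithms are of this type.

We adapt the shift example from the theory of Krylov methods [14]. On $\ell^2(\mathbb Z)$, let $Re_j=e_{j+1}$ and $Ax=L(Rx-e_1)$. Since $\|Ax-Ax'\|=L\|x-x'\|$, condition (1.3) holds with $\rho=1/L$. The only zero of $A$ is $e_0$.

The closed span of $\{e_j:j\ge1\}$ is invariant under $A$ and orthogonal to $e_0$. Hence no linear-span method started in this subspace, for instance at the origin, converges even weakly to a solution.

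To show that (4.6) is optimal, we use Nemirovsky's reduction to polynomial approximation [15], as applied to games in [2, 23]. The ingredient specific to our problem is an inequality of Bernstein type on the crescent
$$K_r=\{\zeta\in\mathbb C:\ |\zeta|\le1,\ \operatorname{Re}\zeta+r|\zeta|^2\ge0\},\qquad0\le r\le1.$$
Its proof follows the classical Bernstein–Walsh argument.

**Lemma 6.3.** *Every complex polynomial $P$ of degree at most $N$ satisfies*
$$|P'(0)|\le e\,\big(4+3N(1-r)\big)\max_{K_r}|P|.$$

*Proof.* We may assume that $|P|\le1$ on $K_r$. The set $K_1$ contains the unit circle, so Cauchy's estimate settles the case $r=1$. Let $r=\cos\varphi$ with $0<\varphi\le\pi/2$. On the strip $\Sigma=\{0\le\operatorname{Re}w\le\pi-\varphi/2\}$, consider
$$\psi(w)=-\frac{\sin w}{\sin(w+\varphi)}.$$
Its only pole in $\Sigma$ is the simple pole $w_*=\pi-\varphi$, and it stays bounded as $|\operatorname{Im}w|\to\infty$.

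The function $\psi$ maps both edges of $\Sigma$ into $K_r$. On the left edge, $\psi(0)=0$, and for real $y\ne0$,
$$1/\psi(iy)=-\cos\varphi+i\sin\varphi\coth y.$$
Thus $|\psi|\le1$ and $\operatorname{Re}\psi+r|\psi|^2=0$ there. On the right edge,
$$\psi(\pi-\varphi/2+iy)=\frac{\sin(\varphi/2-iy)}{\sin(\varphi/2+iy)}.$$
This number has modulus one and argument $-2\arctan(\cot(\varphi/2)\tanh y)$, whose absolute value is at most $\pi-\varphi$. Its real part is therefore at least $-r$.

Put $k=\pi/(2\pi-\varphi)\le2/3$ and $c=\cot(kw_*)=\tan(k\varphi/2)$, and define
$$b(w)=\frac{\sin(k(w_*-w))}{\sin(k(w_*+w))}=\frac{1-c\tan kw}{1+c\tan kw}.$$
The function $b$ is holomorphic and bounded on $\Sigma$, vanishes at $w_*$, and has modulus one on both edges. Hence $b^N\cdot(P\circ\psi)$ is holomorphic and bounded on $\Sigma$. By the Phragmén–Lindelöf principle,
$$|b(w)|^N|P(\psi(w))|\le1\qquad(w\in\Sigma\setminus\{w_*\}). \tag{6.1}$$

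Let $|\zeta|\le s\le1/4$ and $\zeta\notin K_r$. The number $\xi=-\zeta\sin\varphi/(1+r\zeta)$ satisfies
$$\operatorname{Re}\xi=-\frac{(\operatorname{Re}\zeta+r|\zeta|^2)\sin\varphi}{|1+r\zeta|^2}>0,\qquad|\xi|\le\tfrac43s\sin\varphi\le\tfrac13.$$
Put $w=\arctan\xi$. The power series of $\arctan$ gives $|w|\le|\xi|/(1-|\xi|^2)\le\frac32s\sin\varphi$. Since $\operatorname{Re}\tan w$ has the sign of $\sin(2\operatorname{Re}w)$, we have $\operatorname{Re}w>0$, and so $w\in\Sigma$. Moreover,
$$\psi(w)=-\frac{\xi}{r\xi+\sin\varphi}=\zeta.$$
By convexity of the tangent, $c\le\frac23\tan(\varphi/2)$. Also $|kw|\le s\sin\varphi\le1/4$, so $|\tan kw|\le\tan|kw|\le\frac32s\sin\varphi$. Thus
$$c\,|\tan kw|\le s\sin\varphi\tan(\varphi/2)=s(1-r).$$
Now (6.1) gives
$$|P(\zeta)|\le\Big(\frac{1+s(1-r)}{1-s(1-r)}\Big)^N\le e^{3Ns(1-r)}.$$
This bound is trivially true for $\zeta\in K_r$, so it holds on the whole disc $|\zeta|\le s$. Take $s=1/(4+3N(1-r))$ and apply Cauchy's estimate. □

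In the next theorem, a *deterministic method* chooses each evaluation point, and finally its output, as an arbitrary function of the values of $A$ received so far. It may know $L$, $\rho$ and $D$.

**Theorem 6.4.** *Let $\mathcal H$ be infinite-dimensional, $L,D>0$ and $\rho\ge0$. For every deterministic method making $n$ evaluations, there is an affine, $L$-Lipschitz, $\rho$-cohypomonotone operator $A$ with a zero of norm at most $D$, such that the output $\hat x$ satisfies*
$$\|A\hat x\|\ge\frac{LD}{20\,\big(1+n\max\{1-\rho L,0\}\big)}.$$

*Proof.* Put $r=\min\{\rho L,1\}$ and $\Gamma=20(1+n(1-r))$. By Lemma 6.3 and $7e<20$, the functional $P\mapsto P'(0)$ has norm at most $\Gamma$ on the subspace of $C(K_r)$ formed by polynomials of degree at most $n+1$. By the Hahn–Banach and Riesz theorems, it is represented by a nonzero complex measure $\sigma$ on $K_r$ of total variation at most $\Gamma$. With $\nu=|\sigma|/|\sigma|(K_r)$, we obtain
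$$|P'(0)|\le\Gamma\|P\|_{L^2(\nu)}\qquad(\deg P\le n+1). \tag{6.2}$$

Regard $X=L^2(\nu;\mathbb C)$ as a separable real Hilbert space, and define
$$(Ff)(\zeta)=L\zeta\,(f(\zeta)-D).$$
The operator $F$ is $L$-Lipschitz and vanishes at the constant function $D$, which has norm $D$. By the definition of $K_r$,
$$\langle Ff-Fg,f-g\rangle=L\int\operatorname{Re}\zeta\,|f-g|^2\,d\nu\ge-\frac rL\|Ff-Fg\|^2,$$
so $F$ is $\rho$-cohypomonotone.

Let $X_0=\{0\}$, and let $X_k$ be the real span of $\zeta,\dots,\zeta^k$. Then $F(X_{k-1})\subset X_k$. If $f\in X_n$, then $Ff=-LD\,P$ for a polynomial $P$ with $\deg P\le n+1$ and $P'(0)=1$. By (6.2),
$$\|Ff\|\ge LD/\Gamma\qquad(f\in X_n). \tag{6.3}$$

We now construct a linear isometry $U\colon X\to\mathcal H$ while running the method. Suppose that $U$ is defined on $X_{k-1}$ and that the method asks for the value at $q_k$, where $1\le k\le n$. Let $f_k\in X_{k-1}$ be such that $Uf_k$ is the orthogonal projection of $q_k$ onto $UX_{k-1}$. Extend $U$ isometrically to $X_k$ so that $U(X_k\ominus X_{k-1})$ is orthogonal to $q_1,\dots,q_k$, and give the answer $UFf_k$.

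After $n$ answers, the method outputs $\hat x$. Extend $U$ isometrically to $X$ so that $U(X\ominus X_n)$ is orthogonal to $q_1,\dots,q_n$ and $\hat x$. All these extensions exist because $X$ is separable and $\mathcal H$ is infinite-dimensional.

The operator $A=UFU^*$ is affine, $L$-Lipschitz and $\rho$-cohypomonotone, and it has a zero of norm $D$. Since $q_k\perp U(X\ominus X_{k-1})$, we have $U^*q_k=f_k$. So the answers given above are the true values $Aq_k$. Finally, $U^*\hat x\in X_n$, and (6.3) gives $\|A\hat x\|\ge LD/\Gamma$. □

**Remark 6.5.** Let $\rho L<1$ and $\varepsilon\le LD/40$. By Theorem 6.4, a deterministic method that guarantees residual $\varepsilon$ in infinite dimensions needs at least
$$\frac{LD}{40(1-\rho L)\varepsilon}$$
evaluations. This matches (4.6) up to an absolute constant as soon as $LD/\varepsilon\ge\ln(\ell_0L)$. For $\rho L\ge1$, no finite number of evaluations guarantees a residual below $LD/20$. We have not tried to optimize the numerical constants.

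## 7. Conclusion

Strong convergence to the minimum-norm solution, without linesearch and without knowledge of the constants, extends from monotone inclusions to solvable $\rho$-cohypomonotone inclusions with $\rho L<1$. In infinite dimensions, this range is the largest possible for linear-span methods. Within it, the deterministic complexity of reaching a residual $\varepsilon\le LD/40$ is of exact order $LD/((1-\rho L)\varepsilon)$. Algorithm 3.5 attains this order up to an additive start-up cost. We have not proved a rate for the single-loop Algorithm 3.3, and our lower bound does not cover randomized methods.
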